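\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{On the Majority Decoding of LDPC Codes over GF(q) with Random Edge Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regular LDPC codes over $GF(q)$ of length $N$ and column weight $\ell$ in which every error of weight $0<W\le W^*$ violates more than $W\ell/2$ checks. For large $\ell$, the multiple threshold decoder of Frolov and Zyablov is known to correct about $0.63W^*$ errors. We ask what majority decoding achieves when the Tanner graph and the errors are arbitrary but the edge labels are typical. Let $q\ge3$ and $\ln(q\ell N/W^*)=o(\ell)$. For every graph, outside an exponentially small fraction of labellings, the same decoder corrects $(q/(q+1)-o(1))W^*-2$ errors. A linear-time decoder which compares the two leading candidates for a symbol corrects $(1-o(1))W^*$ errors. For fixed $q$ and the worst graph, the first constant is tight up to $O(q^{-2})$. The second is optimal among decoders that reduce the syndrome weight one symbol at a time. For arbitrary labels and all $q$ and $\ell$, we raise the constant $0.63$ to $0.689$.
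\end{abstract}

\section{Introduction}

This paper deals with the number of worst-case errors that majority decoding corrects in an LDPC code \cite{G,T} over $\F_q$. The analysis in \cite{FZ10,FZ15} rests on one property of the code: each error of weight $0<W\le W^*$ violates more than $W\ell/2$ checks, where $\ell$ is the column weight. With a single threshold the decoder then corrects $W^*/2$ errors \cite{FZ10}, as in the binary case \cite{ZP,SS}. Frolov and Zyablov \cite{FZ15}, extending \cite{K}, showed that a decreasing sequence of thresholds raises the constant $1/2$ to a value which tends to $2^{-2/3}\approx0.63$ as $\ell$ grows.

Neither constant depends on $q$ or on the non-zero entries of the parity-check matrix, which we call the edge labels. Both fall short of $1$ because the decoder may corrupt correct symbols. Over a non-binary field, however, many checks must agree on the same wrong value for this to happen at a high threshold, and the labels are usually chosen at random. We therefore ask how much of $W^*$ can be corrected on an \emph{arbitrary} graph with \emph{typical} labels. The errors are chosen by an adversary who knows the labels.

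That false agreements are unlikely is the idea of verification decoding \cite{LM,ZhP}, where the alphabet is large and the error values are random. Over the reals, Mendoza-Smith and Tanner \cite{MT} analyse a close relative of the majority decoder for signals with distinct subset sums. These results do not cover adversarial error values. For adversarial errors, the best estimates we know for expander codes are due to Chen, Cheng, Li and Ouyang \cite{CCLO}. Suppose that sets of at most $K$ symbols expand by the factor $(1-\varepsilon)\ell$, where $\varepsilon<1/4$. Their decoders for the binary code correct between about $0.18K/\varepsilon$ and $0.21K/\varepsilon$ errors. They also show that its distance may be only about $K/(2\varepsilon)$.

We obtain the following results. First, the multiple threshold decoder corrects $0.689(W^*-2)$ errors for all labels (Theorem~\ref{th:any}). Next, let $q\ge3$ and let $\ell$ be large compared with $\ln(q\ell N/W^*)$. For every regular graph and almost all labels, the constant of that decoder is asymptotically at least $q/(q+1)$ (Theorem~\ref{th:multi}). Our main result is that, in the same setting, a change of the replacement criterion brings the constant to $1$, already over $\F_3$ (Theorem~\ref{th:margin}). On regular expanders of large degree this gives about $\frac{q-1}{q}\cdot\frac{K}{2\varepsilon}\ge\frac{K}{3\varepsilon}$ errors, which is more than half of the distance guaranteed for the binary code.

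Finally, Theorem~\ref{th:upper} gives upper estimates for the worst graph with random labels. A single threshold gives no more than $1/2$, the constant $q/(q+1)$ is tight up to $O(q^{-2})$, and no decoder that reduces the syndrome weight symbol by symbol exceeds the constant $1$.

\section{Preliminaries}

A Tanner graph here is a simple bipartite graph with $N$ variable nodes (symbols) of degree $\ell\ge2$ and $M=\ell N/n_0$ check nodes of degree $n_0\ge2$. A \emph{labelling} assigns an element $h_{ci}\in\F_q\setminus\{0\}$ to each edge $(c,i)$. These elements are the non-zero entries of the parity-check matrix $\HH$. In a \emph{random labelling} they are independent and uniform. We write $|\cdot|$ for the Hamming weight and put $\eta=1/(q-1)$.

Let $W^*\le N$ be a positive integer. The property used in \cite{FZ10,FZ15} is
\begin{equation}\label{eq:syn}
|\HH\e|>\frac{\ell|\e|}{2}\quad\text{whenever } 0<|\e|\le W^*.
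\end{equation}

Let $\e$ be the current error vector and $\mathbf S=\HH\e$ its syndrome. We write messages as corrections: check $c$ sends to symbol $i$ the value $-S_c/h_{ci}$, whose addition to the symbol would satisfy $c$. For a symbol $i$ we use the following notation:
\begin{itemize}
\item $m_i(x)$ is the number of messages equal to $x$, and $z=m_i(0)$;
\item $v$ is the non-zero value with the largest $m_i(v)$, ties being broken by a fixed order on $\F_q$, and $a=m_i(v)$;
\item $a'=\max_{x\ne v}m_i(x)$, so that $a'\ge z$.
\end{itemize}
A \emph{replacement} adds $v$ to the symbol. It reduces $|\mathbf S|$ by $a-z$. For an integer threshold $0\le\theta<\ell$, the \emph{gain criterion} is $a-z>\theta$ and the \emph{margin criterion} is $a-a'>\theta$.

A \emph{stage} applies one criterion for as long as possible. At its start all symbols are active. An active symbol is made inactive and tested. If it meets the criterion, it is replaced, and all symbols of its checks become active. The stage ends when no symbol is active, and then no symbol meets the criterion.

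Active symbols are taken either in the cyclic order $1,\ldots,N$, which reproduces the iterations of \cite{FZ15}, or from a first-in first-out queue initialized with $1,\ldots,N$. Our results hold for both orders. For a given code, a run depends only on the initial error vector. The decoders of \cite{FZ15} are as follows.
\begin{itemize}
\item \emph{Algorithm 1} is one gain stage with $\theta=0$.
\item \emph{Algorithm 2} is a sequence of gain stages with decreasing thresholds, the last being $0$. Unless stated otherwise, it uses all the thresholds $\ell-1,\ldots,0$.
\end{itemize}

\begin{remark}\label{rem:tests}
A run makes at most $M$ replacements, and each of them activates at most $\ell n_0$ symbols. So a run of at most $\ell$ stages makes at most $Q=2\ell^2N$ tests. With a queue, and with $\ell$ and $q$ fixed, the complexity is $O(N)$.
\end{remark}

A \emph{descent} is any sequence of single-symbol changes each of which reduces the syndrome weight.

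\section{Multiple thresholds with arbitrary labels}

For $i\in\supp\e$ let $g_i=m_i(-e_i)-m_i(0)$. This is the reduction of the syndrome weight obtained by correcting symbol $i$. Let $\e_A$ be equal to $\e$ on $A$ and to zero elsewhere. For $A=\supp\e$, the next lemma is the counting argument of \cite[Lemma~2]{FZ15}.

\begin{lemma}\label{lem:count}
For every $A\subseteq\supp\e$,
\[
\sum_{i\in A}g_i\ge|\HH\e_A|+|\HH\e|-\ell|\e|.
\]
\end{lemma}
\begin{IEEEproof}
Let a check $c$ contain $k$ errors from $A$ and $j$ other errors. With brackets denoting indicators, it contributes
\[
[(\HH\e_A)_c\ne0]+[S_c\ne0]-k-j
\]
to the right side. If $S_c=0$, it contributes $-k$ to the left side, and $[(\HH\e_A)_c\ne0]\le j$. If $S_c\ne0$, its contribution to the left side is non-negative. Its contribution to the right side is then positive only for $k=1$, $j=0$, when both contributions equal $1$.
\end{IEEEproof}

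In particular, at the end of a gain stage with threshold $\theta$,
\begin{equation}\label{eq:end}
2|\HH\e|\le(\ell+\theta)|\e|.
\end{equation}
We also need the usual barrier argument \cite{SS,FZ10}.

\begin{lemma}\label{lem:barrier}
Let \eqref{eq:syn} hold and let $|\HH\e|\le\ell W^*/2$. If $|\e|\le W^*$, then every descent from $\e$ that ends by completing a gain stage with $\theta=0$ reaches zero. If $|\e|\ge W^*$, then no descent from $\e$ reaches zero.
\end{lemma}
\begin{IEEEproof}
The weight changes by at most $1$ in a step, and by \eqref{eq:syn} it never equals $W^*$. This proves the second claim. In the first case the final vector has weight less than $W^*$ and satisfies \eqref{eq:end} with $\theta=0$. By \eqref{eq:syn} it is zero.
\end{IEEEproof}

We now apply Lemma~\ref{lem:count} to the errors which the decoder has not yet touched.

\begin{lemma}\label{lem:descent}
Let \eqref{eq:syn} hold. Let real numbers $W\ge1$, $\tau\ge0$ and $0\le y\le\ln2$ satisfy
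\[
(1+\tau)(2\exp(-y)-1)\le1-y,\quad (1+y)W+2\le W^*.
\]
If some stage of Algorithm~2 starts with $|\e|\le W$ and $|\HH\e|\le(1+\tau)\ell W/2$, then the algorithm corrects all the errors.
\end{lemma}
\begin{IEEEproof}
Let $\e^t$ be the error vector $t$ replacements after the start of that stage, and let $s_t=|\HH\e^t|$. Let $A$ consist of the symbols of $\supp\e^0$ not replaced in these $t$ steps, and put $u=|\e^0|-|A|$. Then $|\HH\e^t_A|\ge s_0-\ell u$ and $|\e^t|\le W-u+t$. By Lemma~\ref{lem:count}, at time $t$,
\[
\sum_{i\in A}g_i\ge\Gamma_t:=s_0+s_t-\ell(W+t).
\]
The sequence $\Gamma_t$ is decreasing.

Let replacement $t+1$ belong to a stage with threshold $\theta$ which started at time $t'\le t$. At time $t'$ all $g_i\le\theta+1$, because either the stage with threshold $\theta+1$ had just ended or $\theta+1=\ell$. Hence
\[
\Gamma_t\le\Gamma_{t'}\le(\theta+1)W\le(s_t-s_{t+1})W.
\]
This gives $\Gamma_{t+1}+\ell W\le(1-1/W)(\Gamma_t+\ell W)$. Since $\Gamma_0+\ell W=2s_0$, we obtain
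\[
s_t\le s_0(2\exp(-t/W)-1)+\ell t.
\]

Take $t=\lceil yW\rceil$. Up to this time the weight is at most $W+t\le W^*$. If the algorithm stops earlier, it stops at zero by \eqref{eq:syn} and \eqref{eq:end}. Otherwise
\[
s_t\le\frac{(1-y)\ell W}{2}+\ell(yW+1)\le\frac{\ell W^*}{2},
\]
and Lemma~\ref{lem:barrier} applies.
\end{IEEEproof}

\begin{theorem}[Arbitrary labels]\label{th:any}
For every $q$ and every code satisfying \eqref{eq:syn}, Algorithm~2 corrects all errors of weight at most $0.689(W^*-2)$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:descent} to the first stage with $\tau=1$ and $y=0.451$. We have $\exp(-y)<0.637$, so $2(2\exp(-y)-1)<0.548<1-y$. Also $0.689\cdot1.451<1$.
\end{IEEEproof}

\section{Multiple thresholds with random labels}

Fix a Tanner graph and $W^*$, and put $L=\ln(q\ell N/W^*)$. We call $\delta$ \emph{admissible} if
\begin{equation}\label{eq:delta}
2(L/\ell)^{1/3}\le\delta\le1/4.
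\end{equation}
For example, if $q$ and $N/W^*$ are polynomial in $\ell$, then for large $\ell$ one can take $\delta=O((\ln\ell/\ell)^{1/3})$, whatever the length $N$. Condition \eqref{eq:delta} implies $\delta^2\ell\ge8L/\delta$ and $\delta\ell\ge6$. The number of vectors of weight at most $W^*$ is then at most
\begin{equation}\label{eq:ball}
(3qN/W^*)^{W^*}\le\exp(LW^*).
\end{equation}

We call a stage \emph{cautious} if it is a gain stage with $\theta\ge\lfloor(\eta+\delta)\ell\rfloor$ or a margin stage with $\theta\ge\lfloor\delta\ell\rfloor$. The next lemma shows that such stages corrupt few symbols. The syndromes met during a run depend on the labels, so the proof reveals the labels gradually.

\begin{lemma}\label{lem:false}
Let $q\ge3$, let $\delta$ be admissible, and fix a sequence of at most $\ell$ cautious stages. With probability at least $1-\exp(-2LW^*)$, a random labelling has the following property. For every initial error $\e$ with $|\e|\le W^*$, fewer than $\delta W^*$ symbols outside $\supp\e$ are ever replaced in these stages.
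\end{lemma}
\begin{IEEEproof}
First consider one test of a symbol $i$, with the syndrome fixed and the $\ell$ labels of $i$ random. The messages are independent. A satisfied check sends $0$, and an unsatisfied check sends a uniform non-zero value.

The gain criterion requires $m_i(x)>(\eta+\delta)\ell$ for some $x\ne0$. For a given $x$, Hoeffding's inequality bounds the probability of this by $\exp(-2\delta^2\ell)$. For the margin criterion, assign to each $x\ne0$ an element $x'\notin\{0,x\}$. This is possible because $q\ge3$. The criterion requires $m_i(x)-m_i(x')>\delta\ell$ for some $x\ne0$. This difference is a sum of $\ell$ independent variables in $[-1,1]$ with mean zero, so for a given $x$ the probability is at most $\exp(-\delta^2\ell/2)$. In both cases a replacement has probability at most
\[
\pi=q\exp(-\delta^2\ell/2).
\]

Now fix $\e$ and put $b=\lceil\delta W^*\rceil$. For a set $T\subseteq\{1,\ldots,Q\}$ of size $b$, define an auxiliary run in which the symbols of $\supp\e$ are \emph{open} from the start. Test number $t$ is carried out as follows.
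\begin{itemize}
\item If the symbol is open, it is tested as usual.
\item If it is not open and $t\notin T$, it is left unchanged and its labels are not read.
\item If it is not open and $t\in T$, it is opened and tested as usual.
\end{itemize}
In this run all the errors lie on open symbols. So the syndrome and the choice of the next symbol are determined by the labels of the open symbols. When a symbol is opened, its labels are therefore uniform and independent of the past. Let $\mathcal E_T$ be the event that each of the $b$ tests in $T$ opens a symbol and replaces it. Then $\Pr(\mathcal E_T)\le\pi^b$.

Suppose that the true run replaces at least $b$ symbols outside $\supp\e$. Let $T$ list the tests at which the first $b$ of them are replaced for the first time. By Remark~\ref{rem:tests}, $T\subseteq\{1,\ldots,Q\}$. The true and auxiliary runs coincide up to test $\max T$, so $\mathcal E_T$ occurs. The probability of such a true run is thus at most
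\[
\binom Qb\pi^b\le(3Q\pi/b)^b.
\]
We have $3Qq/b\le\ell^3qN/W^*\le\exp(3L)$, and hence
\[
3Q\pi/b\le\exp(3L-4L/\delta)\le\exp(-3L/\delta).
\]
So the probability is at most $\exp(-3LW^*)$ for each $\e$. It remains to sum over $\e$ using \eqref{eq:ball}.
\end{IEEEproof}

\begin{theorem}[Random labels]\label{th:multi}
Let $q\ge3$ and let $\delta$ be admissible. With probability at least $1-\exp(-W^*)$, a random labelling has the following property: if it satisfies \eqref{eq:syn}, then Algorithm~2 corrects all errors of weight at most
\[
\Bigl(\frac q{q+1}-2\delta\Bigr)W^*-2.
\]
\end{theorem}
\begin{IEEEproof}
Put $\tau=\eta+\delta\le3/4$, and apply Lemma~\ref{lem:false} to the stages with $\theta\ge\lfloor\tau\ell\rfloor$. After these stages the weight is at most
\[
W=\Bigl(\frac q{q+1}-\delta\Bigr)W^*-2.
\]
We may assume $W\ge1$, since otherwise the claim is empty. By \eqref{eq:end}, the syndrome weight is then at most $(1+\tau)\ell W/2$.

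Let $y=\tau/(1+\tau)<\ln2$. Then $1+\tau=1/(1-y)$ and $2\exp(-y)-1\le(1-y)^2$, which gives the first condition of Lemma~\ref{lem:descent}. The second follows from $y\le1/q+\delta$ and
\[
\Bigl(\frac{q+1}q+\delta\Bigr)\Bigl(\frac q{q+1}-\delta\Bigr)\le1.
\]
\end{IEEEproof}

\section{Decoding with a margin}

The loss of about $1/q$ in Theorem~\ref{th:multi} has a simple cause. If all the checks of a correct symbol are unsatisfied, then each wrong value receives about $\ell/(q-1)$ votes, and this suffices at a low threshold. But the wrong values are nearly tied with one another, and the margin criterion detects the tie. This leads to Algorithm~3. The lead of the best candidate over the second is a familiar measure of reliability in voting decoders, and we claim no novelty for the measure itself.

\setcounter{algorithm}{2}
\begin{algorithm}
\caption{Majority decoding with a margin}
\begin{algorithmic}
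\State {\bf Input:} received word, threshold $\theta$
\State Run a stage with the criterion $a-a'>\theta$
\State Run a stage with the criterion $a-z>0$
\State {\bf Output:} the current word if $\mathbf S=0$, otherwise failure
\end{algorithmic}
\end{algorithm}

We have to show that the stricter criterion does not stop the first stage too early. For $i\in\supp\e$ put
\[
\mu_i=m_i(-e_i)-\max_{x\ne-e_i}m_i(x).
\]

\begin{lemma}\label{lem:margin}
Let $\delta$ be admissible. With probability at least $1-\exp(-2LW^*)$, a random labelling satisfies
\[
\sum_{i\in\supp\e}\mu_i\ge2|\HH\e|-\ell|\e|-\delta\ell W^*
\]
for all $\e$ with $|\e|\le W^*$.
\end{lemma}
\begin{IEEEproof}
Fix $\e$, and fix a value $x_i\ne-e_i$ for each $i\in\supp\e$. For an edge $(c,i)$ with $i\in\supp\e$, let $Y_{ci}$ be $2$ if its message is $-e_i$, be $0$ if its message is $x_i$, and be $1$ otherwise. Then
\begin{equation}\label{eq:Y}
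\sum_{c,i}Y_{ci}=\ell|\e|+\sum_{i\in\supp\e}\bigl(m_i(-e_i)-m_i(x_i)\bigr).
\end{equation}

A check may contain many errors, so we keep at most two of its terms. In a check $c$ with $k\ge1$ errors, fix a set $J_c$ of $\min(k,2)$ of them and put
\[
X_c=\sum_{i\in J_c}Y_{ci}-2[S_c\ne0].
\]
The variable $X_c$ depends only on the labels of $c$, so these variables are independent. They lie in $[-2,2]$, since $Y_{ci}\le1$ when $S_c=0$.

If $k=1$, then $X_c=0$. Let $k\ge2$, and let $p_j$ be the probability that $j$ independent uniform non-zero elements sum to zero. The message to $i$ equals $x$ exactly when
\[
h_{ci}(e_i+x)+\sum_{j\ne i}h_{cj}e_j=0.
\]
This has probability $p_{k-1}$ for $x=-e_i$ and $p_k$ for $x=x_i$. Therefore
\[
\mathbb E X_c=2(1+p_{k-1}-p_k)-2(1-p_k)=2p_{k-1}\ge0.
\]

There are at most $\ell W^*$ variables $X_c$. By Hoeffding's inequality, their sum is less than $-\delta\ell W^*$ with probability at most
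\[
\exp(-\delta^2\ell W^*/8)\le\exp(-4LW^*).
\]
By \eqref{eq:ball}, there are at most $\exp(2LW^*)$ choices of $\e$ and $(x_i)$. So, with the stated probability, for all these choices
\[
\sum_{c,i}Y_{ci}-2|\HH\e|\ge\sum_cX_c\ge-\delta\ell W^*.
\]
Now take each $x_i$ to attain the maximum in $\mu_i$ and use \eqref{eq:Y}.
\end{IEEEproof}

\begin{theorem}[Margin decoding]\label{th:margin}
Let $q\ge3$ and let $\delta$ be admissible. With probability at least $1-\exp(-W^*)$, a random labelling has the following property: if it satisfies \eqref{eq:syn}, then Algorithm~3 with $\theta=\lfloor\delta\ell\rfloor$ corrects all errors of weight at most
\[
(1-3\delta)W^*.
\]
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:false} to the first stage, together with Lemma~\ref{lem:margin}. The excluded labellings have probability at most $2\exp(-2LW^*)\le\exp(-W^*)$.

Let $\e$ be the error vector after the first stage. By Lemma~\ref{lem:false}, $|\e|\le(1-2\delta)W^*$. No symbol meets the margin criterion, so $\mu_i\le\delta\ell$ for all $i\in\supp\e$. By Lemma~\ref{lem:margin},
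\[
2|\HH\e|\le(1+\delta)\ell|\e|+\delta\ell W^*\le\ell W^*.
\]
By Lemma~\ref{lem:barrier}, the second stage reaches zero.
\end{IEEEproof}

For expanders, the condition \eqref{eq:syn} need not be assumed.

\begin{corollary}\label{cor:exp}
Let $q\ge3$, $0<\varepsilon<1/4$ and let $2\le K\le N$ be an integer. Suppose that every set $X$ of at most $K$ symbols has at least $(1-\varepsilon)\ell|X|$ neighbours, and that
\[
\delta:=2\bigl(\ln(q\ell N/K)/\ell\bigr)^{1/3}\le1/4.
\]
With probability at least $1-2\exp(-K)$ over the labelling, Algorithm~3 with $\theta=\lfloor\delta\ell\rfloor$ corrects all errors of weight at most
\[
(1-4\delta)\,\frac{q-1}q\cdot\frac{K-1}{2\varepsilon}.
\]
\end{corollary}
\begin{IEEEproof}
Put
\[
W^*=1+\Bigl\lfloor\frac{(1-\delta)(K-1)}{2\varepsilon(1+\eta)}\Bigr\rfloor\ge K.
\]
Let $D(X)$ be $\ell|X|$ minus the number of neighbours of $X$. We use the sampling argument of \cite{CCLO}. Let $K\le w=|X|\le W^*$. In each check, join its symbols from $X$ by a path. The paths have $D(X)$ links in total. A random $K$-subset $X'$ of $X$ contains a given link with probability $K(K-1)/(w(w-1))$, and it contains at most $D(X')\le\varepsilon\ell K$ links. Hence
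\begin{equation}\label{eq:D}
D(X)\le\varepsilon\ell w\,\frac{w-1}{K-1}\le\frac{(1-\delta)\ell w}{2(1+\eta)}.
\end{equation}
The set of all symbols has $D=\ell N-M\ge\ell N/2$, so $W^*<N$. Since $W^*\ge K$, the number $\delta$ is admissible.

A set of $w\le K$ errors has at least $(1-2\varepsilon)\ell w>\ell w/2$ checks containing exactly one error. Now let $\e$ have support $X$ of size $K<w\le W^*$. Then $|\HH\e|=\ell w-D(X)-Z$, where $Z$ counts the satisfied checks with at least two errors. At most $D(X)\le\ell w/2$ checks have two or more errors. They are satisfied independently, each with probability at most $\eta$.

By \eqref{eq:D}, a violation of \eqref{eq:syn} requires $Z\ge\eta D(X)+\delta\ell w/2$. This has probability at most $\exp(-\delta^2\ell w)\le(q\ell N/K)^{-32w}$. There are at most $(q\ell N/K)^w$ vectors of weight $w$. Summing over $w>K$, we see that \eqref{eq:syn} fails with probability at most $\exp(-K)$. Theorem~\ref{th:margin} completes the proof.
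\end{IEEEproof}

\section{Upper estimates}

Define
\[
\bar\alpha_2=\bar\alpha_3=\frac89,\qquad
\bar\alpha_q=\frac{q^2}{q^2+q-2}\quad(q\ge4).
\]
Note that $\bar\alpha_q-q/(q+1)=O(q^{-2})$.

\begin{theorem}[Worst graphs]\label{th:upper}
Fix a field $\F_q$ and $\xi>0$, and let $\ell$ be sufficiently large. For each statement below there are Tanner graphs with $n_0=2\ell$ and $N\to\infty$, and integers $W^*\ge N/\ell^5$, such that with probability tending to $1$ a random labelling satisfies both \eqref{eq:syn} and that statement.
\begin{itemize}
\item[(a)] Some error of weight at most $(1+\xi)W^*$ is not corrected by any descent.
\item[(b)] Algorithm~1 fails on some error of weight at most $(1/2+\xi)W^*$.
\item[(c)] Algorithm~2, with any sequence of thresholds, fails on some error of weight at most $(\bar\alpha_q+\xi)W^*$.
\end{itemize}
\end{theorem}

For these graphs some $\delta=O((\ln\ell/\ell)^{1/3})$ is admissible. So for $q\ge3$ they lie within the scope of Theorems~\ref{th:multi} and~\ref{th:margin}.

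\begin{IEEEproof}
As in the distance examples of \cite{CCLO}, we plant the incidence graph of a spectral expander. Fix $0<\gamma\le\min(\eta,1/3)$, a rational $0<\beta\le1$, and $0<\nu<\gamma^2$. These and all other constants depend only on $q$ and $\xi$. We choose $\ell$ after them, and then let $N\to\infty$.

\emph{The planted graph.} Put $d=\ell(1+\gamma)/(1+\eta)\le\ell$, and fix a positive integer $k$ with $\beta k$ an integer. Let $A_1$ and $A_2$ be adjacency matrices of simple regular graphs on $n/k$ vertices, of degrees $\lfloor(1-\beta)d/k\rfloor$ and $\lfloor d/k\rfloor$, whose non-trivial eigenvalues are at most $3\sqrt\ell$ in absolute value. Such graphs exist for all large even $n/k$ by \cite{Fr}. For $\beta=1$ we have $A_1=0$. Let $F$ have the adjacency matrix
\[
\begin{pmatrix}
J_{k\times k}\otimes A_1&J_{k\times\beta k}\otimes A_2\\
J_{\beta k\times k}\otimes A_2&0
\end{pmatrix},
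\]
where $J$ is an all-one matrix. Its vertices form a set $E$ of size $n$ and an independent set $B$ of size $\beta n$. All degrees are at most $\ell$.

A set $X$ has \emph{type} $(p,y)$ if $|X\cap E|=pn$ and $|X\cap B|=yn$. Replacing $A_1$ and $A_2$ by the constant matrices with row sums $(1-\beta)d/k$ and $d/k$ changes the adjacency matrix by $O(\sqrt\ell)$ in operator norm. So the number of edges inside $X$ is
\begin{equation}\label{eq:mix}
I(X)=dn\Bigl(\frac{1-\beta}2p^2+py\Bigr)+O(\sqrt\ell\,|X|).
\end{equation}

\emph{The Tanner graph.} Start from an $(\ell,2\ell)$-regular Tanner graph without $4$-cycles in which any $w\le N/\ell^2$ symbols have at least $0.9\ell w$ neighbours. Such a graph exists for large even $N$. Indeed, in the configuration model the expansion fails with probability at most
\[
\sum_{1\le w\le N/\ell^2}\Bigl[\frac{3N}w\,2^\ell\Bigl(\frac{2\ell w}N\Bigr)^{\ell/10}\Bigr]^w=o(1),
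\]
while the probability of having no multiple edges and no $4$-cycles has a positive limit, by the standard Poisson law for short cycles.

We can greedily choose at least $N/(4\ell^4)$ symbols at pairwise distances greater than $4$. Take the largest $n$ divisible by $2k$ with $(1+\beta)n\le N/(4\ell^4)$, and identify $(1+\beta)n$ of these symbols with the vertices of $F$. Call their checks \emph{special}, and call all other symbols \emph{ordinary}. An ordinary symbol lies in at most one special check.

For each edge $\{i,j\}$ of $F$, take checks $c\ni i$ and $c'\ni j$ not used before, and an ordinary symbol $i'\in c$. Replace the edges $(c',j),(c,i')$ by $(c,j),(c',i')$. This preserves the degrees. Afterwards the edges of $F$ correspond to the checks that contain two vertices of $F$, and no check contains three. An ordinary symbol still lies in at most one special check. So a descent from an error supported on $F$ never changes an ordinary symbol. Number the symbols so that $B$ comes first.

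\emph{Syndrome weights.} Let $\e$ have support $X\subseteq E\cup B$ of type $(p,y)$. Then $|\HH\e|=\ell|X|-I(X)-Z$, where $Z$ is binomial with parameters $I(X)\le\ell n$ and $\eta$. There are at most $q^{2n}$ such vectors. By Hoeffding's inequality, with probability tending to $1$ all of them have $|Z-\eta I(X)|=O(\sqrt\ell\,n)$. From now on assume this. By \eqref{eq:mix},
\begin{equation}\label{eq:f}
\Bigl|\frac{|\HH\e|}{\ell n}-f(p,y)\Bigr|\le\zeta=O(\ell^{-1/2}),
\end{equation}
where, with $u=p+y$ and $u^*=(1+\beta)/(1+\gamma)$,
\begin{align*}
f(p,y)&=p+y-(1+\gamma)\Bigl(\frac{1-\beta}2p^2+py\Bigr)\\
&=u-\frac{u^2-(y-\beta p)^2}{2u^*}.
\end{align*}

Put $W^*=\lfloor(1-\nu)u^*n\rfloor$, so that $N/\ell^5\le W^*\le N/\ell^2$. We check \eqref{eq:syn}, first for vectors supported on $F$. If $1/4\le u\le(1-\nu)u^*$, then $f\ge u/2+\nu/8$, and \eqref{eq:f} suffices. If $0<u<1/4$, then \eqref{eq:mix} gives
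\[
|\HH\e|\ge\ell|X|-2I(X)\ge\bigl(3/4-O(\ell^{-1/2})\bigr)\ell|X|.
\]
A general vector of weight at most $W^*$ is a sum of a part $\e'$ on $F$ and an ordinary part $\e''$. In the initial graph, at least $0.8\ell|\e''|$ checks contain exactly one symbol of $\supp\e''$, and at most $|\e''|$ of them are special. Moreover, $\e''$ affects at most $|\e''|$ special checks of the final graph. Hence
\[
|\HH\e|\ge|\HH\e'|+(0.8\ell-2)|\e''|,
\]
and \eqref{eq:syn} follows.

Next, $1+\beta>u^*$ and $f(1,\beta)=(1-\gamma^2)u^*/2<(1-\nu)u^*/2$. By \eqref{eq:f} and Lemma~\ref{lem:barrier}, there is a constant $\sigma_1>0$ such that no descent corrects a vector on $F$ whose type satisfies
\begin{equation}\label{eq:trap}
p\ge1-\sigma_1,\qquad y\ge\beta-\sigma_1.
\end{equation}

\emph{One pass through $B$.} Suppose that the error is supported on $F$, and that a gain stage with $\theta\le\tau\ell$ has just made its first $|B|$ tests. Let $(p,y)$ be the current type. The symbols of $B$ have disjoint sets of checks, so each of them now has $a-z\le\tau\ell$. For the same reason, adding $1$ to all the correct symbols of $B$ would reduce the syndrome weight by at most $\tau\ell(\beta-y)n$. On the other hand, $f(p,y)-f(p,\beta)=((1+\gamma)p-1)(\beta-y)$. So \eqref{eq:f} gives
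\begin{equation}\label{eq:pass}
\bigl((1+\gamma)p-1-\tau\bigr)(\beta-y)\le2\zeta.
\end{equation}

\emph{Statements (a) and (b).} Take $\beta=1$ and $\gamma$ small, so that $W^*/n$ is close to $2$. An error with support $E\cup B$ has weight $2n$ and satisfies \eqref{eq:trap}, which proves (a). Now run Algorithm~1 on an error with support $E$. After the first $|B|$ tests we have $p=1$, and \eqref{eq:pass} with $\tau=0$ gives $\beta-y\le2\zeta/\gamma$. So \eqref{eq:trap} holds, which proves (b).

\emph{Statement (c).} Take $\gamma=\min(\eta,1/3)$, take $\beta$ slightly less than $2\gamma/(1+\gamma)$, and take $\nu$ small. Then $n/W^*$ is as close as we wish to
\[
\frac{(1+\gamma)^2}{1+3\gamma}=\bar\alpha_q.
\]
Put $\gamma_0=(1+\gamma)\beta-\gamma<\gamma$. For a small constant $0<\sigma_0\le\sigma_1$, let
\[
\tau=\gamma-(1+\gamma)\sigma_0-\sigma_0^2>0,
\]
and define
\begin{align*}
\Psi(\sigma,y)&=f(1-\sigma,y)-f(1,0)+\tau(\sigma+y)\\
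&=(\tau-\gamma_0)\sigma-\tfrac{1-\gamma_0}2\sigma^2+\bigl(\tau-\gamma+(1+\gamma)\sigma\bigr)y.
\end{align*}
For $0\le y\le\beta$ we have $\Psi(\sigma_0,y)\ge(\gamma-\gamma_0)\sigma_0-5\sigma_0^2$. We choose $\sigma_0$ so that this bound is positive.

Run Algorithm~2 on an error with support $E$. Reaching the type $(1-\sigma,y)$ takes at least $(\sigma+y)n$ replacements. While $\theta>\tau\ell$, each of them reduces the syndrome weight by more than $\tau\ell$. By \eqref{eq:f}, we then have $\Psi(\sigma,y)\le2\zeta$. Since $\sigma$ starts at $0$ and moves in steps of at most $1/n$, it stays below $\sigma_0$ throughout these stages.

Consider the first stage with $\theta\le\tau\ell$. After its first $|B|$ tests we still have $p>1-\sigma_0$. Now \eqref{eq:pass} gives $\beta-y\le2\zeta/\sigma_0^2$. So \eqref{eq:trap} holds and the decoder fails.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:margin} extends neither to $q=2$ nor to all labellings. For $q=2$ the two criteria coincide, so by (c) Algorithm~3 can fail at weight $(8/9+\xi)W^*$. Take this binary example over any $\F_q$. In each check with two vertices of $F$, give them the labels $1$ and $-1$. Condition \eqref{eq:syn} is preserved, because $\ell|X|-2I(X)$ is the binary syndrome weight and is a lower bound over every field. For a $0/1$ error on $F$, every message to a vertex $i$ of $F$ is $0$ or $1-2e_i$. So Algorithms~2 and~3 repeat their binary runs and fail.
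\end{remark}

\section{Numerical results}

Table~\ref{tab} shows the correctable fraction of $W^*$ for the worst graph with random labels. It is taken in the limit of large $W^*$ and $\ell$, with $q$ fixed and $L/\ell\to0$. The lower estimate for Algorithm~1 is from \cite{FZ10}, and the other new entries follow from Theorems~\ref{th:any}--\ref{th:upper}. In this setting the gain from multiple thresholds tends to $2$ as $q$ grows, whereas the ratio of the estimates in \cite{FZ15} tends to $2^{1/3}\approx1.26$.

\begin{table}[t]
\caption{Correctable fraction of $W^*$ for large $\ell$}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$q$ & Alg.~1 & Alg.~2 by \cite{FZ15} & Alg.~2 & Alg.~3\\
\hline
3 & $1/2$ & $\ge0.629$ & 0.750--0.889 & 1\\
4 & $1/2$ & $\ge0.629$ & 0.800--0.889 & 1\\
8 & $1/2$ & $\ge0.629$ & 0.888--0.915 & 1\\
16 & $1/2$ & $\ge0.629$ & 0.941--0.949 & 1\\
64 & $1/2$ & $\ge0.629$ & 0.984--0.986 & 1\\
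\hline
\end{tabular}
\end{table}

Condition \eqref{eq:delta} requires $\ell$ to be at least in the thousands. So Theorems~\ref{th:multi} and~\ref{th:margin} say nothing about the degrees $20\le\ell\le45$ tabulated in \cite{FZ15}. Theorem~\ref{th:any} does apply to them. Since $(x/(x+1))^3\le x/(x+3)$ for $x>0$, the constant of \cite{FZ15} satisfies
\[
\prod_{i=0}^{\ell-1}\frac{\ell+3i+2}{\ell+3i+3}\le\Bigl(\frac{\ell+2}{4\ell+2}\Bigr)^{1/3}\le0.645\quad(\ell\ge20).
\]
Thus every asymptotic multiple threshold radius in those tables increases by at least $6\%$, with the same codes and the same decoder.

\section{Conclusion}

We found the fraction of $W^*$ that symbol-by-symbol descent can correct on the worst regular Tanner graph with typical labels, for fixed $q\ge3$ and $\ln(q\ell N/W^*)=o(\ell)$. This fraction tends to $1$, and one margin stage followed by the usual majority decoder attains it in linear time. In the same setting a single threshold gives $1/2$, and multiple thresholds give $1-1/q+O(q^{-2})$. For arbitrary labels and large $\ell$, the constant of the multiple threshold decoder lies between $0.689$ and $8/9$. Its exact value remains open, as does an explicit construction of labellings that satisfy the conclusion of Theorem~\ref{th:margin}.

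\end{document}
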